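# On the identifiability of nonlinear mixtures with fewer environments than sources

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonlinear independent component analysis (ICA) with $d$ Gaussian sources, two auxiliary environments are known to identify the Jacobian of the mixing function at one point, and $d$ identify the whole function. We ask what $k$ auxiliary environments identify. For $2\le k\le d-2$ and generic changes of variance, we prove that the mixing function is identified exactly on the source vectors with *fewer than $k$ coordinates away from the mean*. The mixing function is an arbitrary diffeomorphism, and the result extends, near the mode, to non-Gaussian sources. Two environments therefore recover every latent traversal through the mean, and each further environment recovers one more order of interaction, whatever the dimension. Yet a solution can have all these traversals right while being almost uncorrelated with all but three of the true sources. We also settle the case $k=d-1$, where some environments identify everything, and determine how many environments identify the equations of nonlinear causal models with feedback and bounded in-degree.

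## 1 Introduction

Nonlinear ICA asks for a function $\mathbf f$ and independent sources $\mathbf S$ given the law of $\mathbf X=\mathbf f(\mathbf S)$. One distribution does not determine them (Hyvärinen & Pajunen, 1999). Several environments that share $\mathbf f$ can, but the general theorems need at least as many auxiliary environments as sources (Hyvärinen & Morioka, 2016; Hyvärinen et al., 2019; Khemakhem et al., 2020).

Montagna (2026) observed that something survives far below this threshold. With Gaussian sources, two auxiliary environments determine the Jacobian of $\mathbf f$ at the mean, which is enough to recover an acyclic causal graph. We thus know that $k=2$ gives one matrix and that $k=d$ gives everything. Is that matrix all that two environments determine, and what does a third environment add? To our knowledge, these questions have not been asked.

We answer them without restricting $\mathbf f$. The method differs from the usual one. Classical proofs work where the matrix of score differences between environments has full rank. We work where it loses rank: there its rank counts the active sources, so every solution must agree on that count.

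Our main result is the following.

> With Gaussian sources and $2\le k\le d-2$ generic auxiliary environments, the mixing function is identifiable on the source vectors with at most $k-1$ nonzero coordinates, and on no larger set (Theorems 1 and 2).

In addition:

- Mixing functions with interactions of order at most $r$ are identifiable everywhere from $r+1$ auxiliary environments, in any dimension (Corollary 1).
- For $k=d-1$, a sign condition on the variances decides whether all of $\mathbf f$ is identifiable (Theorem 2).
- Exact traversals do not imply that the sources have been recovered, even approximately (Theorem 3).
- For causal models with feedback and in-degree at most $\Delta$, $\Delta+1$ auxiliary environments identify the structural equations, and $\Delta$ need not (Theorem 4).

**Main related works.** The closest result is Theorem 1 of Montagna (2026), whose conclusion about the Jacobian is the first-order part of our case $k=2$. Montagna & Locatello (2026) identify all of $\mathbf f$ from two auxiliary environments when $\mathbf f$ comes from an acyclic model. Li et al. (2025) reduce the number of environments when the mixing is sparse. Our main theorem needs neither restriction. Appendix B gives further references and credits the tools we use.

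## 2 Preliminaries

We first introduce the models, and then define identifiability on a subset of the source space.

### 2.1 ICA and structural causal models

A *model* consists of a mixing function $\mathbf f:\mathbb R^d\to\mathbb R^d$ and source densities $p^0,\dots,p^k$. In environment $e$,
$$\mathbf X=\mathbf f(\mathbf S),\qquad \mathbf S\sim p^e(\mathbf s)=\prod_{i=1}^d p_i^e(s_i).$$
Environment $0$ is the base, and the others are auxiliary. Throughout, $2\le k\le d$. The log-density ratios form a map $\Phi:\mathbb R^d\to\mathbb R^k$,
$$\Phi(\mathbf s)=\sum_{i=1}^d\varphi_i(s_i),\qquad \varphi_i(t)=\Big(\log\frac{p^e_i(t)}{p^0_i(t)}\Big)_{e=1}^k .$$

In a *rescaling model*, $p_i^e(t)=p_i^0(t/\lambda_i^e)/\lambda_i^e$ with $\lambda^e_i>0$. Its *design* is the $k\times d$ matrix
$$A_{ei}=(\lambda_i^e)^{-2}-1,$$
with columns $\mathbf a_i$. The design is in *general position* if any $k$ columns are linearly independent, which holds for almost every $\lambda$. A *Gaussian model* is a rescaling model with $p^0=\mathcal N(0,I)$. This is the setting of Montagna (2026) with standardized sources.

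A structural causal model (SCM) has equations $X_i=F_i(\mathbf X_{\mathrm{Pa}_i},S_i)$ over a directed graph $\mathcal G$ without self-loops. We allow cycles. We require each $F_i$ to be $C^1$ and a diffeomorphism of $\mathbb R$ in $S_i$, and the system to have a unique solution $\mathbf X=\mathbf f(\mathbf S)$. The component $g_i$ of $\mathbf g=\mathbf f^{-1}$ then depends only on the variables in $P_i=\{i\}\cup\mathrm{Pa}_i$, and is a diffeomorphism of $\mathbb R$ in $x_i$. The SCM is *faithful at* $\mathbf x$ if $\partial_jg_i(\mathbf x)\ne0$ whenever $j\in P_i$.

**Notational remarks.** We write $\|\mathbf s\|_0$ for the number of nonzero coordinates of $\mathbf s$, and
$$\Sigma_m=\{\mathbf s:\|\mathbf s\|_0\le m\}.$$
For $I\subset[d]$, $\mathbb R^I$ is the span of the basis vectors $\mathbf e_i$, $i\in I$. A *traversal* is a curve $t\mapsto\mathbf f(t\mathbf e_i)$. A function has *interaction order at most* $r$ if it is a sum of functions of at most $r$ coordinates each.

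### 2.2 Identifiability on a set

A second model $(\widehat{\mathbf f},\hat p^0,\dots,\hat p^k)$ is *equivalent* to the first if it gives the same law of $\mathbf X$ in every environment. Hats denote its objects. The *indeterminacy* $\mathbf h=\widehat{\mathbf f}^{-1}\circ\mathbf f$ maps true sources to recovered ones.

**Definition 1.** Two equivalent models are *aligned on* $K\subset\mathbb R^d$ if there are a permutation $\pi$ and injective scalar functions $\psi_i$ such that
$$h_{\pi(i)}(\mathbf s)=\psi_i(s_i)\qquad\text{for all } i\in[d],\ \mathbf s\in K.$$
The mixing function is *identifiable on* $K$ if every equivalent model is aligned with it on $K$.

For $K=\mathbb R^d$ this is the usual notion in ICA.

> **Problem definition.** Find the largest set, containing the coordinate axes, on which $k$ auxiliary environments identify $\mathbf f$.

## 3 Theory

We make three assumptions on the true model.

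**Assumption 1 (Regularity).** $\mathbf f$ is a $C^1$ diffeomorphism of $\mathbb R^d$, and the densities $p_i^e$ are positive and $C^1$.

**Assumption 2 (Common center).** $\varphi_i'(0)=0$ for every $i$.

**Assumption 3 (Sufficient variability).** There is a product $B=\prod_iB_i$ of open intervals containing $0$ with the following property. For any $k$ distinct indices $i$ and any $t_i\in B_i\setminus\{0\}$, the vectors $\varphi_i'(t_i)$ are linearly independent.

**Discussion of the assumptions.** Unless we say otherwise, the alternative model need only satisfy Assumption 1. Assumption 2 holds if the environments share a mode. Assumption 3 involves $k$ sources at a time, whereas the classical condition involves all $d$. Both cover generic rescalings.

**Proposition 1.** *Consider a rescaling model with design in general position.*

*(a) If it is Gaussian, Assumptions 2 and 3 hold with $B=\mathbb R^d$.*

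*(b) If each $\log p_i^0$ is $C^2$, with $(\log p_i^0)'(0)=0$ and $b_i:=(\log p_i^0)''(0)\neq0$, they hold on some box $B$.*

*Proof.* In (a), $\varphi_i'(t)=-t\,\mathbf a_i$. In (b), $\varphi_i'(t)=b_it\,\mathbf a_i+o(t)$. Hence the determinant of any $k$ of the vectors $\varphi_i'(t_i)/t_i$ has a nonzero limit as the $t_i$ tend to $0$. ∎

From now on, the design of a true rescaling model is taken to be in general position.

### 3.1 Identifiability from the rank of the score differences

Let $R(\mathbf x)$ be the $k\times d$ matrix with rows $\nabla\log p^e_{\mathbf X}(\mathbf x)-\nabla\log p^0_{\mathbf X}(\mathbf x)$. It is determined by the observed distributions.

**Lemma 1.** *Under Assumptions 1–3, every equivalent model satisfies $\widehat\Phi\circ\mathbf h=\Phi$. For $\mathbf s\in B$,*
$$\operatorname{rank}R(\mathbf f(\mathbf s))=\operatorname{rank}J_{\widehat\Phi}(\mathbf h(\mathbf s))=\operatorname{rank}J_\Phi(\mathbf s)=\min(k,\|\mathbf s\|_0).\tag{1}$$

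*Proof.* Equivalence means $p^e=(\hat p^e\circ\mathbf h)\,|\det J_{\mathbf h}|$ for all $e$. Dividing by the equation for $e=0$ gives $\widehat\Phi\circ\mathbf h=\Phi$. In the same way, $R$ is the Jacobian of $\Phi\circ\mathbf f^{-1}$. The three ranks agree by the chain rule. The $i$-th column of $J_\Phi(\mathbf s)$ is $\varphi_i'(s_i)$, so Assumptions 2 and 3 give the last equality. ∎

The data therefore reveal how many sources are active, as long as that number is below $k$. This is enough to determine their values.

**Theorem 1.** *Under Assumptions 1–3, $\mathbf f$ is identifiable on $B\cap\Sigma_{k-1}$. The functions $\psi_i$ are $C^1$ with nonvanishing derivative.*

*Proof sketch (full proof in Appendix C.2).* By (1), $\mathbf h^{-1}$ maps each coordinate subspace of dimension $m<k$ into $\Sigma_m$, within $B$. A smooth $m$-dimensional manifold in $\Sigma_m$ cannot turn a corner, so it stays in one coordinate subspace. The case $m=1$ gives $\pi$ and the $\psi_i$. For larger $m$, the map $\Phi$ is injective on each orthant of the subspace, and this determines $\mathbf h$ there. ∎

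**What each environment adds.** Relabel the recovered sources so that $\pi$ is the identity, and put $\widetilde{\mathbf f}(\mathbf s)=\widehat{\mathbf f}(\psi_1(s_1),\dots,\psi_d(s_d))$. Theorem 1 says that $\widetilde{\mathbf f}=\mathbf f$ on $B\cap\Sigma_{k-1}$.

**Corollary 1.** *Let Assumptions 1–3 hold.*

*(a) If $\mathbf f$ and $\widehat{\mathbf f}$ are $C^{k-1}$, then $\mathbf f$ and $\widetilde{\mathbf f}$ have the same Taylor polynomial of degree $k-1$ at $0$.*

*(b) If $\mathbf f$ and $\widehat{\mathbf f}$ have interaction order at most $k-1$, then $\widetilde{\mathbf f}=\mathbf f$ on all of $B$.*

*(c) Suppose that $\mathbf f$ and $\widehat{\mathbf f}$ are $C^k$, and that $\|(\prod_{i\in I}\partial_i)(\widetilde{\mathbf f}-\mathbf f)\|\le M\prod_{i\in I}\gamma_i$ on $B$ whenever $|I|=k$, with $\gamma_i\ge 0$. Then on $B$,*
$$\|\widetilde{\mathbf f}(\mathbf s)-\mathbf f(\mathbf s)\|\le\frac{M}{k!}\Big(\sum_i\gamma_i|s_i|\Big)^k .$$

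For $k=2$, part (a) says that $J_{\mathbf h}(0)$ is a scaled permutation. This is the fact from which Montagna (2026) recovers the causal graph. In the Gaussian case, the same data determine all $d$ traversals along their entire length. Among additive mixing functions, they determine $\mathbf f$ completely.

**Theorem 1 beyond Gaussianity.** By Proposition 1(b), the theorem applies near any nondegenerate mode. If $\mathbf f$ and $\widehat{\mathbf f}$ are real analytic, the identities $h_i(\mathbf s)=h_i(s_i\mathbf e_i)$ extend along each coordinate subspace, so the models are aligned on all of $\Sigma_{k-1}$.

The theorem also applies to $C^1$ embeddings $\mathbb R^d\to\mathbb R^n$ with closed image. Equivalent embeddings have the same image, namely the support of $\mathbf X$, and the proof uses only $\mathbf h$.

### 3.2 The limits of identifiability

Next we show that the set in Theorem 1 cannot be enlarged, with one exception.

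**Theorem 2.** *(a) Let Assumptions 1–3 hold with $C^\infty$ densities, let $k\le d-2$, and let $\mathbf s\in B\setminus\Sigma_{k-1}$. There are equivalent models, with the true source densities and with $\widehat{\mathbf f}=\mathbf f$ on $B\cap\Sigma_{k-1}$, whose values $\widehat{\mathbf f}(\mathbf s)$ fill a manifold of dimension $d-k$. Hence $\mathbf f$ is identifiable on no subset of $B$ that strictly contains $B\cap\Sigma_{k-1}$.*

*(b) Let the model be Gaussian with $k=d-1$, and let $\mathbf c$ span $\ker A$. If $\mathbf c$ has entries of both signs, $\mathbf f$ is identifiable on no set that strictly contains $\Sigma_{k-1}$, even among Gaussian models. Otherwise, every equivalent Gaussian model is aligned with it on all of $\mathbb R^d$.*

*Proof sketch (full proof in Appendix C.4).* A flow that preserves $\Phi$ and $p^0$ preserves every environment. If the level sets of $\Phi$ have dimension at least two, such flows exist with arbitrarily small support. If $k=d-1$, the regular level sets are curves. When they are closed, we can rotate along them. When they are unbounded, each is a line of finite mass, and an increasing map that preserves this mass is the identity. ∎

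The remaining ambiguity can be severe on typical samples. Call source $i$ *redundant* if $\mathbf a_i$ is a nonnegative combination of the other columns, and let $\mathcal R$ be the set of redundant sources.

**Theorem 3.** *Consider a Gaussian model with $k\le d-2$, and let $\varepsilon>0$. There is an equivalent Gaussian model with $\widehat{\mathbf f}=\mathbf f$ on $\Sigma_{k-1}$ whose sources $\widehat{\mathbf S}=\mathbf h(\mathbf S)$ satisfy, in the base environment,*
$$\sum_{i\in\mathcal R}\sum_{j=1}^d\operatorname{Corr}(S_i,\widehat S_j)^2<\varepsilon .$$
*For $k=2$, all but at most three sources are redundant. For fixed $k$ and i.i.d. columns with a fixed density, the expected fraction of redundant sources tends to one as $d\to\infty$.*

The proof is in Appendix C.5. With two auxiliary environments, a model can therefore fit all distributions exactly, display every true traversal, and have mean correlation coefficient below $3/d+\varepsilon$. Inspecting traversals through the mean cannot certify disentanglement.

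### 3.3 Causal models with feedback

Identifiability at the center can spread to the whole space through the structural equations. For a directed graph, let
$$\kappa(\mathcal G)=\max_{\emptyset\ne N\subset[d]}\ \min_{j\in N}\ \#\{\text{children of } j \text{ in } N\}.$$
This number is $0$ for acyclic graphs, and at most $1$ when the cycles are vertex-disjoint. It never exceeds the maximum in-degree, because within $N$ the average numbers of children and of parents agree.

**Theorem 4.** *Consider two equivalent SCMs that satisfy Assumption 1 and are faithful at $\mathbf f(0)$. Suppose that either*

*(i) both are Gaussian models, or*

*(ii) the true model is as in Proposition 1(b), and $\mathbf f$ and $\widehat{\mathbf f}$ are real analytic.*

*If $k>\kappa(\mathcal G)$, they are aligned on $\mathbb R^d$.*

*Conversely, for every design in general position with $k\le d-2$, there is a pair satisfying both (i) and (ii) that is not aligned on $\mathbb R^d$. Its two SCMs have the same graph, in which $\kappa(\mathcal G)$ and the maximum in-degree both equal $k$.*

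*Proof sketch (full proof in Appendix C.6).* In the Gaussian case, Theorem 1 leads to $\sum_i\mathbf a_i(g_i^2-\hat g_i^2)=0$, where the $i$-th term involves only the variables in $P_i$. A nontrivial linear relation among the columns needs at least $k+1$ of them. So an error in the equation of one node must be offset by errors in the equations of at least $k$ of its children. ∎

Each structural equation is thus recovered up to a reparametrization of its noise, for cycles of any length. The permutation $\pi$ records which variable each equation is solved for. In cyclic graphs this can be ambiguous even for linear models (Lacerda et al., 2008).

## 4 A worked example

We illustrate the theory with three standard Gaussian sources and two auxiliary environments.

**A design that identifies only the traversals.** Take auxiliary variances $(\frac12,1,\frac12)$ and $(1,\frac12,\frac12)$. The density ratios reveal $s_1^2+s_3^2$ and $s_2^2+s_3^2$, and $\mathbf c=(1,1,-1)$. Both quantities are conserved by
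$$\dot{\mathbf s}=e^{-(s_1^2+s_2^2+3s_3^2)/2}\,(s_2s_3,\ s_1s_3,\ -s_1s_2).$$
Up to a change of time, these are Euler's equations for a free rigid body. The exponential factor makes the flow preserve the Gaussian measure, so composing $\mathbf f$ with the flow changes none of the three observed laws. The equilibria are the three coordinate axes, which is exactly the set identified by Theorem 1.

**A design that identifies everything.** Now take variances $(\frac23,1,2)$ and $(1,\frac23,2)$. The ratios reveal $s_1^2-s_3^2$ and $s_2^2-s_3^2$, and $\mathbf c=(1,1,1)$. By Theorem 2(b), these two auxiliary environments identify an arbitrary mixing of the three sources among Gaussian models.

## 5 Conclusion

Between two environments and the classical threshold, identifiability grows by one active source per environment. This gives guarantees that do not depend on the dimension, both for mixtures with low-order interactions and for causal models with feedback. Without such structure, the identified set has measure zero, and a model that is correct on it can be wrong on typical data. Estimating the identified part from finite samples is a natural next problem.

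## A Limitations

All results concern population distributions, and we report no experiments. Assumption 2 excludes general shifts of location. For general noise and non-analytic mixing, Theorem 1 covers only the box $B$.

Two thresholds remain partly open. For Gaussian models with interaction order $r$, where $3\le r<d$, Corollary 1 shows that $r+1$ auxiliary environments suffice. Lemma 4, applied with $\mathbf f$ the identity, shows that $r-1$ do not. We do not decide the case of $r$ environments. Also, the bound in Theorem 4 is sharp over all graphs with a given $\kappa\ge2$, but may be improvable for a particular graph.

## B Related works

**Few environments.** Hyvärinen & Morioka (2016) use at least $d$ auxiliary environments for one-parameter exponential families, and Hyvärinen et al. (2019) use $2d$ for general sources. Zheng & Zhang (2023) and Li et al. (2025) need fewer by combining distribution shifts with sparse mixing. Their partial results concern subsets of the sources. Ours concerns all sources on a subset of the space.

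**Causal models.** Montagna & Locatello (2026) treat non-Gaussian noise and recover the mechanisms from two auxiliary environments, assuming acyclicity. Rothenhäusler et al. (2015) allow cycles in linear models. Theorem 4 allows cycles and nonlinearity together.

**Low-order interactions.** Lachapelle et al. (2023) and Brady et al. (2025) identify such decoders without environments. They assume independence conditions on the decoder's derivatives, which require more observed coordinates than latent ones. Corollary 1(b) has no such condition.

**Borrowed tools.** Cancelling the Jacobian determinant in density ratios is standard, and score differences are central in Varıcı et al. (2025). Spurious solutions from measure-preserving maps and flows appear in Hyvärinen & Pajunen (1999) and Buchholz et al. (2022). The fields in Lemma 4 are of the type introduced by Nambu (1973). Appendix C.3 uses the anchored decomposition (Kuo et al., 2010), and Appendix C.5 uses the minimal-norm argument of Alaoglu & Birkhoff (1940).

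## C Proofs of the theoretical results

### C.1 Preliminary results

**Lemma 2.** *Let $M\subset\Sigma_m$ be a connected $m$-dimensional $C^1$ submanifold of $B$ that is closed in $B$ and contains $0$. Then $M=B\cap\mathbb R^I$ for some $I$ with $|I|=m$.*

*Proof.* The finitely many closed sets $M\cap\mathbb R^I$, $|I|=m$, cover $M$. So the union of their interiors in $M$ is dense in $M$. On the interior of $M\cap\mathbb R^I$, the tangent space is $\mathbb R^I$. By continuity, every tangent space of $M$ is a coordinate subspace, and by connectedness it is always the same one, $\mathbb R^I$.

The coordinates outside $I$ are then constant on $M$, hence zero. So $M$ is open and closed in the connected set $B\cap\mathbb R^I$. ∎

An *orthant* of $B\cap\mathbb R^I$ is a subset on which each $s_i$, $i\in I$, is nonzero with a prescribed sign.

**Lemma 3.** *Under Assumption 3, if $|I|\le k$, then $\Phi$ is injective on each orthant of $B\cap\mathbb R^I$.*

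*Proof.* For $\mathbf s,\mathbf s'$ in one orthant,
$$\Phi(\mathbf s')-\Phi(\mathbf s)=\sum_{i\in I}(s_i'-s_i)\mathbf v_i,\qquad \mathbf v_i=\int_0^1\varphi_i'\big(s_i+\tau_i(s_i'-s_i)\big)\,d\tau_i .$$
Complete the $\mathbf v_i$ to a list of $k$ vectors by adding vectors $\varphi_j'(t_j)$ with distinct $j\notin I$ and $t_j\in B_j\setminus\{0\}$. By multilinearity, the determinant of the list is the integral over $[0,1]^I$ of a continuous function. That function never vanishes, by Assumption 3, so it has constant sign. Hence the $\mathbf v_i$ are linearly independent. ∎

**Lemma 4.** *Consider a Gaussian model. Suppose that $|C|=k+1$ and $\sum_{i\in C}c_i\mathbf a_i=0$, with coefficients of both signs. There is an analytic flow $\mathbf h_\tau$, involving only the coordinates in $C$, such that:*

1. *it preserves every $p^e$;*
2. *its equilibria are the points where at least two coordinates in $C$ vanish, which include $\Sigma_{k-1}$;*
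3. *$J_{\mathbf h_\tau}(0)=I$, and $J_{\mathbf h_\tau}\to I$ uniformly as $\tau\to0$.*

*Such a set $C$ exists whenever $k\le d-2$.*

*Proof.* All $c_i$ are nonzero, by general position. Since both signs occur, there are $\omega_i\ge1$ with $\sum_{i\in C}\omega_ic_i=0$. Put $v_i^0=c_i\prod_{j\in C\setminus\{i\}}s_j$ for $i\in C$ and $v_i^0=0$ otherwise, and define
$$\mathbf v=\exp\Big(\sum_{j\in C}(\tfrac12-\omega_j)s_j^2\Big)\,\mathbf v^0 .$$
The field $\mathbf v$ and its Jacobian are bounded, and $\mathbf v$ vanishes to order $k\ge2$ at $0$. Its flow is therefore complete, and Grönwall's inequality gives property 3. Property 2 is read from the formula.

The field $\mathbf v^0$ is divergence free. It annihilates $\sum_ju_js_j^2$ whenever $\sum_{j\in C}u_jc_j=0$, so it annihilates $\Phi$ and $\sum_{j\in C}\omega_js_j^2$. Thus $p^0\mathbf v$ is $\mathbf v^0$ times a function that $\mathbf v^0$ annihilates, and $\operatorname{div}(p^0\mathbf v)=0$. The flow preserves $p^0$ and $\Phi$, which gives property 1.

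Now let $k\le d-2$. For $l=1,2,3$, let $\mathbf c^{(l)}$ be a nontrivial relation among the columns indexed by $[k+2]\setminus\{l\}$. If neither $\mathbf c^{(1)}$ nor $\mathbf c^{(2)}$ has both signs, take both to be nonnegative. They span the relations among the first $k+2$ columns, so $\mathbf c^{(3)}=\alpha\mathbf c^{(1)}+\beta\mathbf c^{(2)}$. Its third entry vanishes, which forces $\alpha\beta<0$. Its first two entries then have opposite signs. ∎

### C.2 Proof of Theorem 1

We may translate, permute and reflect the recovered sources. Translate them so that $\mathbf h(0)=0$. By (1), $J_{\widehat\Phi}(0)=0$, that is, $\hat\varphi_j'(0)=0$ for every $j$.

**Step 1: coordinate subspaces.** Let $1\le|J|=m\le k-1$. On $\mathbb R^J$, the matrix $J_{\widehat\Phi}$ has at most $m$ nonzero columns. By (1), $B\cap\mathbf h^{-1}(\mathbb R^J)\subset\Sigma_m$. Lemma 2 applies to the component of this set that contains $0$. That component is therefore $B\cap\mathbb R^I$, where
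$$\mathbb R^I=J_{\mathbf h}(0)^{-1}\mathbb R^J .$$
The case $m=1$ shows that $J_{\mathbf h}(0)$ is a scaled permutation. Permute and reflect so that it is a positive diagonal matrix $D$. Then $I=J$, and
$$\mathbf h(B\cap\mathbb R^I)\subset\mathbb R^I\qquad\text{whenever }|I|\le k-1.\tag{2}$$

**Step 2: axes.** By (2), $\mathbf h(t\mathbf e_i)=\psi_i(t)\mathbf e_i$ for $t\in B_i$. We have $\psi_i(0)=0$. Also $\psi_i'>0$, because $J_{\mathbf h}$ is invertible and $\psi_i'(0)=D_{ii}$.

Put $\boldsymbol\psi(\mathbf s)=(\psi_i(s_i))_i$. The maps $\widehat\Phi\circ\boldsymbol\psi$ and $\Phi$ are sums of univariate functions, and they agree on the axes. Hence
$$\widehat\Phi\circ\boldsymbol\psi=\Phi\quad\text{on }B.\tag{3}$$

**Step 3: orthants.** Let $O$ be an orthant of $B\cap\mathbb R^I$ with $1\le|I|\le k-1$, and let
$$Z=\{\mathbf s\in O:\mathbf h(\mathbf s)\in\boldsymbol\psi(O)\}.$$
The set $\boldsymbol\psi(O)$ is open in $\mathbb R^I$, so $Z$ is open in $O$ by (2).

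Suppose that $\mathbf h(\mathbf s)=\boldsymbol\psi(\mathbf s')$ with $\mathbf s,\mathbf s'\in O$. Lemma 1 and (3) give $\Phi(\mathbf s)=\Phi(\mathbf s')$, and Lemma 3 gives $\mathbf s=\mathbf s'$. So $Z=\{\mathbf s\in O:\mathbf h(\mathbf s)=\boldsymbol\psi(\mathbf s)\}$, which is closed in $O$.

Finally, let $\boldsymbol\sigma\in\mathbb R^I$ be the sign vector of $O$. For small $t>0$, the point $\mathbf h(t\boldsymbol\sigma)=tD\boldsymbol\sigma+o(t)$ lies in $\mathbb R^I$, is near $0$, and has the signs of $\boldsymbol\sigma$. It therefore lies in $\boldsymbol\psi(O)$, and $Z\neq\emptyset$.

Since $O$ is connected, $Z=O$. These orthants and the origin cover $B\cap\Sigma_{k-1}$. ∎

When both models are Gaussian, the $\psi_i$ are trivial.

**Lemma 5.** *Consider two equivalent Gaussian models. After a signed permutation of the recovered sources, $\widehat A=A$ and $\mathbf h$ is the identity on $\Sigma_{k-1}$. Moreover, $\mathbf h$ preserves $p^0$, and*
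$$\sum_i\mathbf a_ih_i(\mathbf s)^2=\sum_i\mathbf a_is_i^2.\tag{4}$$
*If in addition $h_i(\mathbf s)^2=s_i^2$ for all $i$ and $\mathbf s$, then $\mathbf h$ is the identity.*

*Proof.* Apply Theorem 1 and relabel so that $\pi$ is the identity. Differentiating $\widehat\Phi\circ\mathbf h=\Phi$ along axis $i$ gives $\hat{\mathbf a}_i\psi_i(t)\psi_i'(t)=\mathbf a_it$. Since $\mathbf a_i\ne0$ and $\psi_i'\ne0$, we get $\psi_i(t)=\mu_it$ and $\mathbf a_i=\mu_i^2\hat{\mathbf a}_i$ for some $\mu_i\ne0$.

In particular $\mathbf h(0)=0$, so $\sum_i\hat{\mathbf a}_ih_i^2=\sum_i\mathbf a_is_i^2$. In the base environment, $\mathbf S$ and $\mathbf h(\mathbf S)$ are both standard Gaussian. Taking Laplace transforms gives, for small $\boldsymbol\theta\in\mathbb R^k$,
$$\prod_i(1+\boldsymbol\theta\cdot\hat{\mathbf a}_i)=\prod_i(1+\boldsymbol\theta\cdot\mathbf a_i).$$
By unique factorization of polynomials, each $\hat{\mathbf a}_i$ equals some $\mathbf a_j$. No two columns of $A$ are parallel, so $j=i$ and $\mu_i=\pm1$. Reflect to make $\mu_i=1$.

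For the last claim, $h_i/s_i$ is continuous with values $\pm1$ on each of the half-spaces $s_i>0$ and $s_i<0$. It equals $1$ on the axis, hence throughout. ∎

### C.3 Proof of Corollary 1

Let $\mathbf u=\widetilde{\mathbf f}-\mathbf f$, which vanishes on $B\cap\Sigma_{k-1}$. Since $\psi_i(t)=h_i(t\mathbf e_i)$, the function $\mathbf u$ is as smooth as $\mathbf f$ and $\widehat{\mathbf f}$. A partial derivative of order at most $k-1$ at $0$ is computed within a coordinate subspace of dimension at most $k-1$. This proves (a).

Let $E_i$ be the operator that sets $s_i=0$, and let $\Delta_i=1-E_i$. Write $E_J$ and $\Delta_J$ for the products over $J$. Expanding $\prod_i(E_i+\Delta_i)$ gives
$$\mathbf u=\sum_{J\subset[d]}\Delta_JE_{J^c}\mathbf u=\sum_{|J|\ge k}\Delta_JE_{J^c}\mathbf u,$$
because terms with $|J|<k$ use only values on $\Sigma_{k-1}$. For $|J|\ge k$, the operator $\Delta_J$ annihilates every function of fewer than $k$ coordinates. Coordinatewise reparametrization preserves interaction order, so (b) follows.

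For (c), group the sets $J$ by the set $I$ of their $k$ smallest elements:
$$\mathbf u=\sum_{|I|=k}\Delta_IE_{[\max I]\setminus I}\,\mathbf u .$$
Each term is an integral of $(\prod_{i\in I}\partial_i)\mathbf u$ over a rectangle in $B$ of volume $\prod_{i\in I}|s_i|$. Hence
$$\|\mathbf u(\mathbf s)\|\le M\sum_{|I|=k}\prod_{i\in I}\gamma_i|s_i|\le \frac M{k!}\Big(\sum_i\gamma_i|s_i|\Big)^k. \qquad∎$$

### C.4 Proof of Theorem 2

If a diffeomorphism $\mathbf h$ preserves every $p^e$, then $\widehat{\mathbf f}=\mathbf f\circ\mathbf h^{-1}$ with the same densities is an equivalent model, with indeterminacy $\mathbf h$. Suppose that $\mathbf h$ fixes the axes in $B$ pointwise. Alignment on a subset of $B$ containing those axes forces $\pi$ and all $\psi_i$ to be identities. So alignment fails as soon as the subset contains a point moved by $\mathbf h$.

**Part (a).** By (1), $\Phi$ is a submersion on the open set $U=B\setminus\Sigma_{k-1}$. Near any point of $U$, complete $\mathbf y=\Phi(\mathbf s)$ to smooth coordinates $(\mathbf y,\mathbf z)$ with $\mathbf z\in\mathbb R^{d-k}$. The base measure has a smooth positive density in these coordinates. Replace $z_1$ by a primitive of that density with respect to $z_1$, and shrink the chart to a product $Y\times Z$ of open boxes. Then
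$$p^0\,d\mathbf s=d\mathbf y\,d\mathbf z,\qquad p^e\,d\mathbf s=\exp(y_e)\,d\mathbf y\,d\mathbf z .$$
Call such a chart *adapted*.

For $H\in C_c^\infty(Y\times Z)$ and distinct $a,b\in[d-k]$, consider the field
$$(\partial_{z_a}H)\,\partial_{z_b}-(\partial_{z_b}H)\,\partial_{z_a}.\tag{5}$$
It is divergence free and leaves $\mathbf y$ unchanged. Its flow, extended by the identity, preserves every $p^e$ and fixes $\Sigma_{k-1}$ pointwise. Let $\Gamma$ be the group generated by these flows, over all adapted charts.

Since $d-k\ge2$, for each $b$ we can choose $a\ne b$. Taking $H=z_a$ near a given compact set makes (5) equal to $\partial_{z_b}$ on that set. So the $\Gamma$-orbit of $(\mathbf y,\mathbf z)$ contains $\{\mathbf y\}\times Z$. The image of this set under $\mathbf f$ is the required manifold.

**Part (b).** If $\mathbf c$ has both signs, apply Lemma 4 with $C=[d]$. The equilibria are exactly $\Sigma_{d-2}=\Sigma_{k-1}$, so every other point is moved by some $\mathbf h_\tau$.

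Otherwise, take all $c_i>0$, and normalize an equivalent Gaussian model as in Lemma 5. Then $J_{\mathbf h}(0)=I$, so $\det J_{\mathbf h}>0$ everywhere. Fix $j$ and set
$$y_i=s_i^2/c_i-s_j^2/c_j\quad(i\ne j),\qquad z=s_j .$$
The row space of $A$ is $\mathbf c^\perp$, so by (4) the map $\mathbf h$ preserves each $y_i$. It therefore permutes the components of $W_j=\{\mathbf s:y_i>0\text{ for all }i\ne j\}$.

These components are open cones, indexed by the signs of the $s_i$ with $i\ne j$. Since $\mathbf h(t\mathbf s)=t\mathbf s+o(t)$, each component is mapped onto itself.

On a component, $(\mathbf y,z)$ are global coordinates with range $(0,\infty)^k\times\mathbb R$. The base density becomes
$$\rho(\mathbf y,z)=p^0(\mathbf s)\prod_{i\ne j}\frac{c_i}{2|s_i|}.$$
It is positive, and it is integrable in $z$ because $s_i^2\ge c_iy_i$. In these coordinates $\mathbf h(\mathbf y,z)=(\mathbf y,\zeta(\mathbf y,z))$, where $\zeta(\mathbf y,\cdot)$ is an increasing diffeomorphism of $\mathbb R$. Preservation of $p^0$ reads $\rho(\mathbf y,\zeta)\,\partial_z\zeta=\rho(\mathbf y,z)$. Integrating,
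$$\int_{-\infty}^{\zeta(\mathbf y,z)}\rho(\mathbf y,t)\,dt=\int_{-\infty}^{z}\rho(\mathbf y,t)\,dt,$$
so $\zeta=z$. The union of the $W_j$ is dense, so $\mathbf h$ is the identity. ∎

### C.5 Proof of Theorem 3

The group $\Gamma$ of Appendix C.4 acts unitarily on $L^2(p^0\otimes p^0)$ by $(T_{\mathbf h}\Theta)(\mathbf s,\mathbf s')=\Theta(\mathbf h(\mathbf s),\mathbf h(\mathbf s'))$. In Steps 1 and 2, $\Theta$ is any function invariant under this action.

**Step 1: locally, $\Theta$ depends on $\mathbf s$ only through $\Phi(\mathbf s)$.** Let $V$ be an adapted chart and $V'$ an open set disjoint from it. The flows (5) supported in $V$ fix $V'$ pointwise. So on $V\times V'$, the function $\Theta$ is invariant under these flows acting on $\mathbf s$ alone.

Test this invariance against $\chi\in C_c^\infty(V\times V')$, with $H=z_a$ near the projection of the support of $\chi$ to $V$. Differentiating in time gives $\int\Theta\,\partial_{z_b}\chi=0$ for every $b$. Hence $\Theta(\mathbf s,\mathbf s')=\Theta_V(\Phi(\mathbf s),\mathbf s')$ almost everywhere on $V\times V'$, for some function $\Theta_V$.

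**Step 2: $\Theta$ is even in $s_i$ for $i\in\mathcal R$.** Write $\mathbf a_i=\sum_{j\ne i}\beta_j\mathbf a_j$ with $\beta_j\ge0$. Take a pair $(\mathbf s,\mathbf s')$ such that $\mathbf s$ has no zero coordinate and $\Phi(\mathbf s)\ne\Phi(\mathbf s')$. Almost every pair is of this kind.

As $\tau$ runs from $s_i$ to $-s_i$, the path
$$s_i(\tau)=\tau,\qquad s_j(\tau)=\operatorname{sign}(s_j)\sqrt{s_j^2+\beta_j(s_i^2-\tau^2)}\quad(j\neq i)$$
joins $\mathbf s$ to its reflection in coordinate $i$. It stays in one level set of $\Phi$. It also stays in $U$, because at least $d-1\ge k$ coordinates remain nonzero.

Cover the path by a chain of adapted charts $V_1,\dots,V_n$, with consecutive charts meeting on the path. Choose them all disjoint from a neighborhood $V'$ of $\mathbf s'$. Since $\Phi$ is a submersion on $U$, each $\Phi(V_l\cap V_{l+1})$ is a neighborhood of $\Phi(\mathbf s)$, and $\Theta_{V_l}=\Theta_{V_{l+1}}$ almost everywhere on its product with $V'$. Hence $\Theta_{V_1}=\Theta_{V_n}$ almost everywhere near $(\Phi(\mathbf s),\mathbf s')$.

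As $\Phi$ is even in $s_i$, the function $\Theta$ agrees with its reflection almost everywhere near $(\mathbf s,\mathbf s')$. Countably many such neighborhoods cover almost all pairs.

**Step 3: small correlations.** Let $w=\sum_{i\in\mathcal R}s_is_i'$, and let $\mathcal K$ be the closed convex hull of its orbit. The unique element $\Theta$ of minimal norm in $\mathcal K$ is invariant. By Step 2,
$$\langle\Theta,T_{\mathbf h}w\rangle=\langle\Theta,w\rangle=0\qquad\text{for all }\mathbf h\in\Gamma.$$
So $\Theta$ is orthogonal to all of $\mathcal K$, including itself. Thus $0\in\mathcal K$.

Pairing with $w'=\sum_{j=1}^ds_js_j'$ gives
$$\langle T_{\mathbf h^{-1}}w,w'\rangle=\langle w,T_{\mathbf h}w'\rangle=\sum_{i\in\mathcal R}\sum_{j=1}^d\big(\mathbb E[S_ih_j(\mathbf S)]\big)^2 .$$
If this were at least $\varepsilon$ for every $\mathbf h\in\Gamma$, then $\langle\cdot,w'\rangle\ge\varepsilon$ would hold on $\mathcal K$, contradicting $0\in\mathcal K$. The expectations are correlations, since $\mathbf S$ and $\mathbf h(\mathbf S)$ are standard Gaussian.

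**Step 4: counting redundant sources.** Let $k=2$. If $0$ is outside the convex hull of the columns, two columns generate their cone. Otherwise, by Carathéodory's theorem and general position, three columns have a vanishing combination with positive coefficients, and they generate the plane as a cone. In both cases all other columns are redundant.

Now let the columns be i.i.d. with a density, and let $Q$ be the convex hull of their support. The boundary of a convex set is Lebesgue null, so $\mathbf a_1$ is almost surely interior to $Q$. The sequence $\mathbf a_2,\mathbf a_3,\dots$ is almost surely dense in the support, so its convex hull contains the interior of $Q$. Hence $\mathbb P(1\in\mathcal R)\to1$, and this probability equals $\mathbb E|\mathcal R|/d$. ∎

### C.6 Proof of Theorem 4

**Lemma 6.** *Let $w_1,\dots,w_d$ be $C^1$ functions on $\mathbb R^d$ with $\sum_i\mathbf a_iw_i=0$. Suppose that $w_i$ depends only on the variables in $P_i$, and that $\partial_iw_i\not\equiv0$ whenever $w_i\not\equiv0$. If $k>\kappa(\mathcal G)$, all $w_i$ vanish.*

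*Proof.* Suppose that $N=\{i:w_i\not\equiv0\}$ is nonempty, and let $j\in N$. At a point where $\partial_jw_j\ne0$, the relation $\sum_i\mathbf a_i\partial_jw_i=0$ is nontrivial. By general position, it has at least $k+1$ nonzero coefficients. Each corresponding index $i\ne j$ lies in $N$ and is a child of $j$. So every node of $N$ has at least $k$ children in $N$, and $\kappa(\mathcal G)\ge k$. ∎

Put $\bar{\mathbf x}=\mathbf f(0)$ and $\hat{\mathbf g}=\widehat{\mathbf f}^{-1}=\mathbf h\circ\mathbf g$. By Theorem 1, after relabeling the components of $\hat{\mathbf g}$, we have $J_{\hat{\mathbf g}}(\bar{\mathbf x})=DJ_{\mathbf g}(\bar{\mathbf x})$ with $D$ diagonal. By faithfulness, $\hat g_i$ depends only on the variables in $P_i$.

**Case (i).** Normalize as in Lemma 5 and set $w_i=g_i^2-\hat g_i^2$. Then (4) gives $\sum_i\mathbf a_iw_i=0$.

Suppose that $w_i$ does not depend on $x_i$. For any values of the other variables, we can choose $x_i$ so that $g_i=0$. Hence $w_i\le0$ everywhere. But $\mathbb E\,w_i(\mathbf X)=1-1=0$ in the base environment, so $w_i\equiv0$.

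Lemma 6 therefore applies and gives $\hat g_i^2=g_i^2$ for all $i$. By Lemma 5, $\mathbf h$ is the identity.

**Case (ii).** Near $\bar{\mathbf x}$, define the analytic functions $\tilde g_i=\psi_i^{-1}\circ\hat g_i$. By Lemma 1 and (3), $\Phi\circ\tilde{\mathbf g}=\Phi\circ\mathbf g$. The maps $\tilde{\mathbf g}$ and $\mathbf g$ have the same value and the same Jacobian at $\bar{\mathbf x}$.

Suppose that they differ near $\bar{\mathbf x}$. Let $\boldsymbol\delta$ be the lowest nonzero homogeneous term of $\tilde{\mathbf g}-\mathbf g$ in $\boldsymbol\xi=\mathbf x-\bar{\mathbf x}$, and let $m\ge2$ be its degree. Let $\ell_i$ be the linear part of $g_i$. Since $\varphi_i'(t)=b_it\,\mathbf a_i+o(t)$,
$$0=\sum_i\big(\varphi_i(\tilde g_i)-\varphi_i(g_i)\big)=\sum_i\mathbf a_i\,b_i\ell_i(\boldsymbol\xi)\delta_i(\boldsymbol\xi)+o(\|\boldsymbol\xi\|^{m+1}).$$
So the homogeneous polynomials $w_i=b_i\ell_i\delta_i$ satisfy $\sum_i\mathbf a_iw_i=0$. Each involves only the variables in $P_i$. Since $\ell_i$ involves $\xi_i$, so does every nonzero polynomial multiple of it. Lemma 6 gives $\boldsymbol\delta=0$, a contradiction.

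Thus $h_i(\mathbf s)=h_i(s_i\mathbf e_i)$ near $0$, and everywhere by analyticity. These scalar functions are injective because $\mathbf h$ is.

**The converse.** Take Gaussian sources, and take $C$ and $\mathbf h_\tau$ from Lemma 4. Let $L=I+\mathbf 1_C\mathbf 1_C^T$, where $\mathbf 1_C$ is the indicator vector of $C$, and define
$$\mathbf g(\mathbf x)=L\mathbf x,\qquad\hat{\mathbf g}=\mathbf h_\tau\circ\mathbf g .$$
For small $\tau\ne0$, the Jacobian of $\hat{\mathbf g}$ is uniformly close to $L$, so $\partial_i\hat g_i\ge\frac12$. Each equation $S_i=\hat g_i(\mathbf X)$ can therefore be solved for $X_i$, and both maps define analytic SCMs.

Both Jacobians equal $L$ at $0$. So both SCMs are faithful there to the graph with all edges inside $C$ and no others. In this graph, $\kappa$ and the maximum in-degree equal $k$.

The two models are equivalent by Lemma 4. Their indeterminacy $\mathbf h_\tau$ fixes the axes pointwise and is not the identity, so they are not aligned on $\mathbb R^d$. ∎
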